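# WHERE AND WHEN TO MEASURE: LIMIT LAWS FOR D-OPTIMUM SENSOR SCHEDULES IN SPATIO-TEMPORAL SYSTEMS WITH MANY PARAMETERS

Claude

*Autonomous unpublished manuscript*

This paper describes D-optimum continuous designs for scanning sensors in an advection–diffusion process when the number $m$ of unknown parameters is large and the noise is uncorrelated. If each parameter acts locally and the whole domain is accessible, the optimal effort, pooled over the stages, is distributed like the parameters themselves. The error bound is non-asymptotic and does not depend on the excitation or on the conditioning of the problem. For a polynomial diffusion coefficient, under smoothness and non-degeneracy conditions, the pooled effort tends to the equilibrium measure of the domain. For a diffusion coefficient expanded in Neumann eigenfunctions, under regularity and persistent excitation, the scheduling problem is solved in the limit: the schedule follows a pointwise rule involving the local state gradient and one price per stage. In that setting uniform placement is asymptotically optimal among stationary networks, the gain from scanning has an explicit formula, and at least $(1-o(1))m/d$ sites are needed for non-vanishing efficiency in $d$ dimensions.

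**Keywords:** sensor scheduling, distributed parameter system, D-optimum design, equidistribution, Szegő limit theorem.

## 1. Introduction

A spatially varying coefficient of a distributed parameter system (DPS) is identified by expanding it in finitely many basis functions and fitting the expansion to pointwise measurements. The experimenter must decide where and when to measure. The standard answer is to maximize the determinant of the Fisher information matrix (FIM), as presented by Uciński (2004) and Patan (2012).

Most work on this problem concerns computation. Patan and Kowalów (2018) derived optimality conditions for multi-stage scanning and proposed a decentralized procedure in which nodes exchange information matrices. Neitzel *et al.* (2019) developed sparse optimization over measures, and Neuberger *et al.* (2026) treat Bayesian design of sensor paths. Structural results are fewer. Privat *et al.* (2015) characterized optimal observation domains for a randomized observability criterion, Daon (2020) analysed sensor clustering, and Antil *et al.* (2026) found a closed-form D-optimum placement on a one-dimensional bar. For ordinary polynomial regression, D-optimum designs of growing degree tend to the equilibrium measure (Bloom *et al.*, 2010; Berman *et al.*, 2011). We know of no comparable limit law for regressors that are sensitivities of a parabolic equation.

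Basic questions have therefore been left to simulation. Patan and Kowalów (2018) observed that their sensors appear to follow the strongest changes in concentration, but that the pattern is hard to interpret. Is there a law behind it? How much does the design depend on the nominal parameter values? What does scanning gain over stationary observation?

We answer these questions for a large number of parameters. In brief, the parametrization decides *where* effort is spent, and the dynamics decide *when*. Theorems 1 and 2 establish the first statement for local parameters and for polynomial diffusion coefficients. Theorem 3 establishes both for an eigenfunction expansion of the diffusion coefficient in a regular, persistently excited experiment. Under the same assumptions, Theorem 4 bounds the number of sites from below.

Several ideas are borrowed. Counting localized functions goes back to Landau (1967), and Lev and Ortega-Cerdà (2016) developed related estimates for Fekete points. Exponential decay modulo finitely many linear conditions appears for elliptic equations in the work of Bebendorf and Hackbusch (2003) and Målqvist and Peterseim (2014). Theorem 3 is a limit theorem of Szegő type (Grenander and Szegő, 1958), proved with coherent states in the manner of Berezin (1972) and Lieb (1973). Its limit problem has the form of the market program of Eisenberg and Gale (1959). The additional difficulty here is that an optimal design is an unknown, possibly discrete measure, so the estimates must hold without any regularity of the design.

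Section 2 formulates the problem. Section 3 treats the spatial distribution of effort, and Section 4 the schedule. Section 5 contains an example and Section 6 the conclusions. The longer proofs are in the Appendix.

**Notation.** $B(x,r)$ is an open ball, $\preceq$ is the Loewner order, and $\mathbb P_K$ is the probability simplex in $\mathbb R^K$. The uniform probability measure on the unit sphere of $\mathbb R^d$ is $\mathrm d\omega$. The Wasserstein distance $d_W(\mu,\mu')$ is the maximum of $\int\psi\,\mathrm d(\mu-\mu')$ over 1-Lipschitz functions $\psi$. Positive constants $c,C$ may change from line to line and never depend on $m$.

## 2. Measurement scheduling problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, scaled to have volume one, with diameter $D$. Put $T=[0,t_f]$ and $Q=\Omega\times T$. The scalar state satisfies

$$\partial_t y+\nabla\cdot(vy)=\nabla\cdot(\alpha\nabla y)+f,\qquad \partial_n y=0,\qquad y(\cdot,0)=y_0. \tag{1}$$

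We assume that $\alpha=\alpha(x)>0$ and that $\alpha$, $1/\alpha$, $v$ and $\nabla\cdot v$ are bounded. The model depends on $m$ parameters, and all quantities are evaluated at their nominal values.

A function $u$ is the *solution with data* $(F,F_0,u_0)$ if $u(\cdot,0)=u_0$ and, for almost every $t$ and all $\varphi\in H^1(\Omega)$,

$$\langle\partial_tu,\varphi\rangle+\int_\Omega\big(\alpha\nabla u\cdot\nabla\varphi+\varphi\,\nabla\cdot(vu)\big)=\int_\Omega(F\cdot\nabla\varphi+F_0\varphi). \tag{2}$$

The sensitivities $g_i=\partial y/\partial\theta_i$ are such solutions, and we assume that their data are bounded. Source parameters enter through $F_0$ and initial-state parameters through $u_0$. If $\theta_i$ multiplies a basis function $h_i$ in the expansion of $\alpha$, then $g_i=Sh_i$, where $Sh$ is the solution with data $(-h\nabla y,0,0)$.

Divide $T$ into consecutive stages $T_1,\dots,T_K$, and let $X\subset\bar\Omega$ be a compact set of admissible sites. A *design* $\xi=(\xi_1,\dots,\xi_K)$ consists of probability measures on $X$. With $g=(g_1,\dots,g_m)^{\mathsf T}$, its FIM is

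$$M(\xi)=\sum_{k=1}^K\int_X\Upsilon_k\,\mathrm d\xi_k,\qquad \Upsilon_k(x)=\frac1{t_f}\int_{T_k}g(x,t)g(x,t)^{\mathsf T}\,\mathrm dt. \tag{3}$$

Write $\Upsilon=\sum_k\Upsilon_k$. We assume throughout that some design has a non-singular FIM. The $\Upsilon_k$ are continuous, so a maximizer $\xi^\star$ of $\det M$ exists. The efficiency of $\xi$ is

$$\operatorname{eff}(\xi)=\big(\det M(\xi)/\det M(\xi^\star)\big)^{1/m}.$$

Set $\phi_k(x,\xi)=\operatorname{trace}[M(\xi)^{-1}\Upsilon_k(x)]$ and $\varsigma_k=\int\phi_k(x,\xi^\star)\,\xi_k^\star(\mathrm dx)$, so that $\sum_k\varsigma_k=m$. The equivalence theorem (Patan and Kowalów, 2018, Theorem 1) states that

$$\max_{x\in X}\phi_k(x,\xi^\star)=\varsigma_k,\qquad k=1,\dots,K. \tag{4}$$

Hence $\operatorname{trace}[M(\xi^\star)^{-1}M(\xi)]\le m$ for every design $\xi$, and in particular

$$M(\xi)\preceq mM(\xi^\star). \tag{5}$$

The number $\varsigma_k/m$ is the share of information supplied by stage $k$. We call the probability measure

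$$\bar\xi=\sum_{k=1}^K\frac{\varsigma_k}{m}\,\xi_k^\star$$

the *pooled optimal effort*. For a stationary network ($K=1$) it is the optimal design itself.

## 3. Spatial distribution of the optimal effort

### 3.1. Local parameters

Suppose that the data of $g_i$ vanish outside the closed ball of radius $\ell$ about a point $x_i\in\bar\Omega$. This covers zonal, finite element and B-spline expansions. Define

$$\mu=\frac1m\sum_{i=1}^m\delta_{x_i}.$$

**Theorem 1.** *There is a constant $C$, depending only on $\Omega$, $t_f$ and the bounds on $\alpha$, $1/\alpha$, $v$, $\nabla\cdot v$, with the following properties for local parameters.*

*(i) If $X=\bar\Omega$, then every optimal design satisfies*

$$d_W(\bar\xi,\mu)\le\epsilon_m:=\ell+Cm^{-1/(d+2)}\log(2m). \tag{6}$$

*(ii) For general $X$, let $\psi$ be 1-Lipschitz on $\bar\Omega$ and put $A=\{x\in\Omega:\nabla\psi(x)\ne0\}$. If $\int_A\Upsilon\,\mathrm dx\preceq\kappa M(\xi)$ for some design $\xi$ and some $\kappa\ge1$, then*

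$$\Big|\int\psi\,\mathrm d(\bar\xi-\mu)\Big|\le\ell+Cm^{-1/(d+2)}\log(2m\kappa). \tag{7}$$

*Proof.* Given in Appendix A1. ∎

The constant does not depend on the sources, the initial state, the stages or the sizes of the sensitivities. A region with very weak signals thus receives the same effort per parameter as one with strong signals, up to the stated error. The law also constrains designs that are only nearly optimal.

**Corollary 1.** *For local parameters with $K=1$, $X=\bar\Omega$ and $m\ge2$, after enlarging $C$ in (6), every design satisfies*

$$\operatorname{eff}(\xi)\le\frac m{m-1}\exp\Big(-\frac{2\,(d_W(\xi,\mu)-\epsilon_m)_+^2}{D^2}\Big).$$

*Proof.* Given in Appendix A1. ∎

**Remark 1.** Part (ii) covers finite candidate sets. For given sensitivities, any sufficiently fine grid allows $\kappa=2$, by continuity of $\Upsilon$. A coarser grid enters only through $\log\kappa$.

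**Remark 2.** If $A\subset X$, the uniform design on $A$ gives $\kappa=1$. Suppose that a relatively open set $O$ is inaccessible, so that $X=\bar\Omega\setminus O$. Let $m\to\infty$, $\ell\to0$ and $\mu\to\mu_\infty$ weakly. Testing with functions that vanish on $O$ shows that every limit point of $\bar\xi$ equals $\mu_\infty$ off $\bar O$. The remaining mass $\mu_\infty(\bar O)$ must lie on $\bar O\cap X$. The effort due to hidden parameters is therefore spent on the border of the hidden region.

### 3.2. Polynomial coefficients

Patan and Kowalów (2018) use a polynomial diffusion coefficient, whose parameters are not local. Let $h_1,\dots,h_m$ be an $L^2(\Omega)$-orthonormal basis of the polynomials of degree at most $n$, and let $g_i=Sh_i$. The choice of basis does not affect optimal designs.

On a Lipschitz domain, polynomials of degree at most $n$ satisfy the Markov–Nikolskii inequality

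$$\|P\|_{C^2(\bar\Omega)}\le n^C\|P\|_{L^2(\Omega)},\qquad n\ge2. \tag{8}$$

Thus Lebesgue measure has the Bernstein–Markov property, and Theorem B of Berman *et al.* (2011) gives

$$\frac1m\sum_{i=1}^mh_i(x)^2\,\mathrm dx\longrightarrow\mu_{\rm eq}\quad\text{weakly}, \tag{9}$$

where $\mu_{\rm eq}$ is the pluripotential equilibrium measure of $\bar\Omega$. On the unit square it has density $\pi^{-2}[x_1(1-x_1)x_2(1-x_2)]^{-1/2}$.

**Theorem 2.** *Let $X=\bar\Omega$, let $\alpha$ and $v$ be Lipschitz, and let $y$ be $C^\infty$ in the interior of $Q$ with bounded gradient. Suppose that $\mu_{\rm eq}$-almost every $x$ lies in $\Omega$ and has $\nabla y(x,t)\ne0$ for some $t\in(0,t_f)$. Then, for the polynomial parametrization, $\bar\xi\to\mu_{\rm eq}$ weakly as $n\to\infty$.*

*Proof.* Given in Appendix A2. ∎

## 4. The limiting schedule

### 4.1. A local rule with one price per stage

We now determine the individual stages. The experiment and its stages are fixed, $m\to\infty$, and we assume the following.

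**(H1)** $\Omega$ is a box or has a $C^\infty$ boundary, and $X=\bar\Omega$. Moreover, $g_i=Sh_i$, where the $h_i$ are the $L^2$-orthonormal Neumann eigenfunctions of $-\Delta$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$.

**(H2)** $\alpha$, $v$ and $\nabla y$ are Lipschitz on $\bar Q$, and $\Delta y$ is Hölder continuous there.

**(H3)** $\nabla y$ does not vanish identically on any stage, and for some $c,\nu>0$,

$$\int_T(b\cdot\nabla y+b_0\Delta y)^2\,\mathrm dt\ge c\operatorname{dist}(x,\partial\Omega)^\nu\,(|b|^2+b_0^2)$$

for all $x\in\Omega$, $b\in\mathbb R^d$ and $b_0\in\mathbb R$.

Condition (H3) expresses persistent excitation. It must allow degeneracy at the boundary because $\partial_ny=0$.

Define $d\times d$ matrices and a local criterion by

$$E_k(x)=\frac1{t_f\,\alpha(x)^2}\int_{T_k}\nabla y\,\nabla y^{\mathsf T}\,\mathrm dt,\qquad \Phi(E)=\int\log(\omega^{\mathsf T}E\omega)\,\mathrm d\omega .$$

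For $d=2$ we have $\Phi(E)=\log\big[(\operatorname{trace}E+2\sqrt{\det E})/4\big]$. For non-negative integrable functions $\rho=(\rho_1,\dots,\rho_K)$, put

$$E_\rho=\sum_k\rho_kE_k,\qquad J(\rho)=\int_\Omega\Phi(E_\rho(x))\,\mathrm dx .$$

We identify $\rho$ with the measures $\rho_k\,\mathrm dx$ and write $\mathbf 1$ for the uniform design. Let $J^\star$ be the supremum of $J$ over tuples of probability densities. By (H3), $J(\mathbf 1)$ is finite. Since $E_\rho\preceq(\sum_k\rho_k)E_{\mathbf 1}$, Jensen's inequality gives $J^\star\le J(\mathbf 1)+\log K$.

Finally, for *prices* $p\in\mathbb P_K$ with positive components, let

$$\mathcal D(p)=\int_\Omega\max_{s\in\mathbb P_K}\Phi\Big(\sum_k\frac{s_k}{p_k}E_k(x)\Big)\,\mathrm dx. \tag{10}$$

**Theorem 3.** *Under (H1)–(H3), the following hold as $m\to\infty$.*

*(i) $\lambda_m\,(\det M(\xi^\star))^{1/m}\to\exp(J^\star+2/d)$.*

*(ii) $\mathcal D$ has a unique minimizer $p$. It satisfies $\mathcal D(p)=J^\star$, and $\varsigma_k/m\to p_k$ for every $k$.*

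*(iii) If $\operatorname{eff}(\xi^{(m)})\to1$, then every weak limit point of $\xi^{(m)}$ has densities that maximize $J$. Probability densities $\rho$ maximize $J$ if and only if, for almost every $x$, the vector $(p_k\rho_k(x))_k$ belongs to $\mathbb P_K$ and attains the maximum in (10).*

*(iv) If the probability densities $\rho_k$ are bounded above and away from zero, then $\operatorname{eff}(\rho)\to\exp(J(\rho)-J^\star)$. In particular, for a maximizer $\rho$ and $0<\eta<1$, the design $(1-\eta)\rho+\eta\mathbf 1$ has limiting efficiency at least $1-\eta$.*

*Proof.* Given in Appendix A3. ∎

**Remark 3.** The limit problem needs one solution of (1) and no sensitivity equations. Sites are coupled only through the $K$ prices, except that ties in (10) must be split so that each density has mass one. Furthermore, $\sum_kp_k\rho_k=1$ almost everywhere. Strong gradients therefore decide the stage at which a site is observed, while its pooled effort is the same as that of any other site.

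### 4.2. The gain from scanning and the number of sites

Call a design *stationary* if $\xi_1=\dots=\xi_K$, and let $\xi^{\rm st}$ be a best stationary design.

**Corollary 2.** *Under (H1)–(H3),*

$$\Big(\frac{\det M(\mathbf 1)}{\det M(\xi^{\rm st})}\Big)^{1/m}\to1,\qquad \Big(\frac{\det M(\xi^\star)}{\det M(\xi^{\rm st})}\Big)^{1/m}\to\Gamma:=e^{J^\star-J(\mathbf 1)}\in[1,K].$$

*Moreover, $\Gamma>1$ if and only if one of the functions*

$$e_k(x)=\int\frac{\omega^{\mathsf T}E_k(x)\omega}{\omega^{\mathsf T}E_{\mathbf 1}(x)\omega}\,\mathrm d\omega$$

*is non-constant on $\Omega$.*

*Proof.* Merge all stages into one. The limit criterion becomes $J(\mathbf 1)+\int\log\rho$, which is largest at $\rho=1$. Both limits then follow from Theorem 3.

By concavity, $J(\rho)-J(\mathbf 1)\le\sum_k\int(\rho_k-1)e_k$, and this vanishes if all $e_k$ are constant. If $e_k$ is not constant, changing $\rho_k$ from $1$ to $1+\eta(e_k-\int e_k)$ increases $J$ for small $\eta>0$. ∎

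Thus a single stationary design is asymptotically best for every nominal model satisfying the assumptions. Efficiency does require many sites, even though each sensor records a whole time series.

**Theorem 4.** *Assume (H1)–(H3) and fix $0<\varepsilon<1$. If $\xi^{(m)}$ uses at most $(1-\varepsilon)m/d$ distinct sites over all stages, then $\operatorname{eff}(\xi^{(m)})\to0$.*

*Proof.* Given in Appendix A4. ∎

## 5. Analytical example

Let $\Omega=(0,1)^2$ and $K=2$, and take any smooth $\alpha>0$ and $v$. For $b>0$, choose $Y_1,Y_2$ with

$$Y_1'(x_1)=e^{-b(x_1-1/2)}\sin\pi x_1,\qquad Y_2'(x_1)=e^{b(x_1-1/2)}\sin\pi x_1 .$$

Let $\tau_k,\tilde\tau_k$ be smooth, orthonormal in $L^2(T)$ and supported inside $T_k$. Take $y_0=0$, and choose $f$ so that the nominal state is

$$y=\sum_{k=1}^2\big[\tau_k(t)Y_k(x_1)+\tilde\tau_k(t)\cos\pi x_2\big].$$

The vectors $(\nabla Y,\Delta Y)$ of the three spatial profiles have a determinant of modulus $2\pi b\sin^2\pi x_1\sin\pi x_2$. Hence (H3) holds with $\nu=6$. We have

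$$E_k=\frac1{t_f\alpha^2}\operatorname{diag}\big(Y_k'(x_1)^2,\ \pi^2\sin^2\pi x_2\big).$$

For $p=(\frac12,\frac12)$, the unique maximizer in (10) is $s=(1,0)$ when $x_1<\frac12$ and $s=(0,1)$ when $x_1>\frac12$. The functions $\rho_k=2s_k$ are probability densities with $J(\rho)=\mathcal D(p)$, so $p$ and $\rho$ are optimal.

With the eigenfunction parametrization, the optimal schedules therefore converge to uniform coverage of the left half in the first stage and of the right half in the second. The limit is the same for all $b$, $\alpha$ and $v$, although the position of the steepest gradients changes with $b$.

## 6. Concluding remarks

For the parametrizations considered, the large-scale distribution of pooled D-optimum effort is fixed by the space of unknowns. For eigenfunction expansions of the diffusion coefficient under (H1)–(H3), the limiting schedule and its value also follow from a local rule.

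The results concern continuous designs, uncorrelated noise and the D-criterion without a prior. They give little information when $m$ is small. Theorems 1 and 2 do not determine positions on the scale of the mesh, which may still affect efficiency, and we do not claim that the exponent in (6) is sharp. Open problems include the stage-by-stage limit for finite element expansions, the distribution of effort along the border in Remark 2, and whether $(1+\varepsilon)m/d$ sites suffice for non-vanishing efficiency.

## Appendix

We use three classical facts about (2); see Ladyzhenskaya *et al.* (1968, Ch. III) and Aronson and Serrin (1967). Estimates at the lateral boundary follow from interior ones by Lipschitz flattening and reflection.

**(P1)** Square-integrable data determine a unique solution, depending boundedly on them in $L^2(T;H^1)\cap H^1(T;(H^1)')$. By the Aubin–Lions lemma, this space embeds compactly in $L^2(Q)$.

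**(P2)** If the data are bounded by one, then $|u|\le C$. For each $\tau>0$, a Hölder norm of $u$ on $\bar\Omega\times[\tau,t_f]$ is at most $C_\tau$.

**(P3)** If the data are bounded and vanish in $B(x,a)$, where $x\in\bar\Omega$ and $a\le1$, then

$$\sup_{t>0}u(x,t)^2\le Ca^{-d-2}\int_T\int_{\Omega\cap B(x,a)}u^2 .$$

### A1. Proofs of Theorem 1 and Corollary 1

For $\theta\in\mathbb R^m$ write $u_\theta=\sum_i\theta_ig_i$. For a design with a non-singular FIM, define the probability measure

$$\beta_\xi(Y)=\frac1m\sum_k\int_Y\phi_k(x,\xi)\,\xi_k(\mathrm dx).$$

By (4), $\phi_k(\cdot,\xi^\star)=\varsigma_k$ holds $\xi_k^\star$-almost everywhere. Hence $\beta_{\xi^\star}=\bar\xi$.

**Lemma A1.** *Let $U\subset\mathbb R^m$ be a subspace. If $u_\theta(x,t)^2\le\theta^{\mathsf T}M(\xi)\theta/m$ for all $\theta\in U$, $x\notin Y$ and $t>0$, then $m\beta_\xi(Y)\ge\dim U-1$.*

*Proof.* Extend an $M(\xi)$-orthonormal basis of $U$ to one of $\mathbb R^m$. Then $m\beta_\xi(Y)$ is the sum, over this basis, of the part of $\theta^{\mathsf T}M(\xi)\theta=1$ contributed by sites in $Y$. Each part is non-negative, and it is at least $1-1/m$ when $\theta\in U$. ∎

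For small $a$, take a maximal $a$-separated set $\{z_j\}\subset\bar\Omega$. It has at most $Ca^{-d}$ points. Put $B_j=\Omega\cap B(z_j,a)$ and $B_j^*=\Omega\cap B(z_j,k_0a)$. Since $\Omega$ is Lipschitz, we can fix $k_0\ge1$ so that the Poincaré inequality holds on $B_j$, with constant $Ca$ and with the gradient taken over $B_j^*$. The $B_j$ cover $\Omega$, and the $B_j^*$ have bounded overlap.

Let $\chi_j$ be the multiple of $(a-|x-z_j|)_+$ with $\int_\Omega\chi_j=1$. Then $\chi_j+a|\nabla\chi_j|\le Ca^{-d}$. We call $u$ *pinned at $z_j$* if

$$\bar u_j(t):=\int_\Omega\chi_j\,u(\cdot,t)=0\qquad\text{for } t=0,a^2,2a^2,\dots\text{ in }T.$$

Pinning at one point imposes at most $Ca^{-2}$ linear conditions.

**Lemma A2.** *There is $a_0\in(0,1]$ such that, for $a\le a_0$, a solution pinned at $z_j$ satisfies*

$$\|u\|_{L^2(B_j\times T)}\le Ca\,\big\||\nabla u|+|F|+|F_0|\big\|_{L^2(B_j^*\times T)}.$$

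*Proof.* Testing (2) with $\chi_j$ gives

$$|\bar u_j'|\le Ca^{-d/2-1}\big\||\nabla u|+|u|+|F|+|F_0|\big\|_{L^2(B_j)}.$$

Pinning gives $\|\bar u_j\|_{L^2(T)}\le a^2\|\bar u_j'\|_{L^2(T)}$. The Poincaré inequality gives $\|u-\bar u_j\|_{L^2(B_j)}\le Ca\|\nabla u\|_{L^2(B_j^*)}$. Combine these estimates and absorb the term $Ca\|u\|_{L^2(B_j\times T)}$ into the left side. ∎

The next lemma shows that a pinned layer screens off the sources behind it.

**Lemma A3.** *Let $\psi$ be 1-Lipschitz, $A=\{\nabla\psi\ne0\}$, $s\in\mathbb R$, $a\le a_0$ and $\delta\ge a$. Suppose that $u$ has bounded data vanishing on $\{\psi<s+(k_0+1)a\}$, and is pinned at every $z_j$ with $s-\delta-a\le\psi(z_j)\le s+a$. Then*

$$u(x,t)^2\le Ca^{-d-4}e^{-c\delta/a}\|u\|^2_{L^2(A\times T)}\qquad\text{whenever }\psi(x)\le s-\delta-a.$$

*Proof.* For a constant $0<\gamma\le1/(2k_0)$ to be chosen, set

$$\eta=\exp\Big(\frac\gamma a\min\{(s-\psi)_+,\delta\}\Big)-1.$$

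We have $|\nabla\eta|\le(\gamma/a)(\eta+1)$, and $\nabla\eta=0$ almost everywhere outside $\Sigma=A\cap\{s-\delta\le\psi\le s\}$. The data vanish on the support of $\eta$. Testing (2) with $\eta^2u$ and applying the inequalities of Young and Gronwall, we get

$$\sup_t\int_\Omega\eta^2u^2+\int_Q\eta^2|\nabla u|^2\le C_1\int_Q|\nabla\eta|^2u^2, \tag{A1}$$

with $C_1$ independent of $\gamma$.

The part of the last integral where $\eta+1\le e^2$ is at most $e^4a^{-2}\|u\|^2_{L^2(A\times T)}$. Cover the rest of $\Sigma$ by the sets $B_j$ that meet it. For each such $j$, the function $u$ is pinned at $z_j$ and its data vanish on $B_j^*$.

On $B_j^*$ the function $\log(\eta+1)$ varies by at most $2k_0\gamma\le1$. Thus $\eta+1\ge e$ there, and $\sup_{B_j^*}(\eta+1)\le2e\inf_{B_j^*}\eta$. By Lemma A2 and bounded overlap, the remaining part of the integral is at most $C_2\gamma^2\int_Q\eta^2|\nabla u|^2$, with $C_2$ independent of $\gamma$.

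Choose $\gamma$ so that $C_1C_2\gamma^2\le1$. Then (A1) gives

$$\sup_t\int_\Omega\eta^2u^2\le Ca^{-2}\|u\|^2_{L^2(A\times T)}.$$

If $\psi(x)\le s-\delta-a$, then $\eta=e^{\gamma\delta/a}-1\ge ce^{\gamma\delta/a}$ on $\Omega\cap B(x,a)$. The claim follows from (P3). ∎

**Lemma A4.** *Let the parameters be local, and let $\psi$, $A$ be as in Theorem 1(ii). If $M(\xi)$ is non-singular and $\int_A\Upsilon\,\mathrm dx\preceq\kappa M(\xi)$ with $\kappa\ge1$, then (7) holds with $\beta_\xi$ in place of $\bar\xi$.*

*Proof.* Take $a=a_0m^{-1/(d+2)}$ and $\delta=C_3a\log(2m\kappa)$. Add a constant to $\psi$ so that $0\le\psi\le D$.

For $0<r<D$, put $s=r+\delta+a$. Let $U_r$ consist of the vectors $\theta$ such that

- $\theta_i=0$ unless $\psi(x_i)\ge s+(k_0+1)a+\ell$, and
- $u_\theta$ is pinned at every $z_j$ with $r\le\psi(z_j)\le r+\delta+2a$.

Lemma A3 applies to these $u_\theta$, and $\|u_\theta\|^2_{L^2(A\times T)}\le t_f\kappa\,\theta^{\mathsf T}M(\xi)\theta$. For a sufficiently large constant $C_3$, the hypothesis of Lemma A1 therefore holds with $Y=\{\psi>r\}$. Counting the conditions that define $U_r$, we obtain

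$$\begin{aligned}m\beta_\xi(\psi>r)\ge{}&\#\{i:\psi(x_i)\ge r+\delta+(k_0+2)a+\ell\}\\&-Ca^{-2}\,\#\{j:r\le\psi(z_j)\le r+\delta+2a\}-1.\end{aligned}$$

Integrate over $r\in(0,D)$ and divide by $m$:

$$\int\psi\,\mathrm d\beta_\xi\ge\int\psi\,\mathrm d\mu-\ell-\delta-(k_0+2)a-\frac{C(\delta+2a)}{ma^{d+2}}-\frac Dm .$$

Since $ma^{d+2}$ is constant, this is one side of the estimate. Replacing $\psi$ by $-\psi$ gives the other. ∎

*Proof of Theorem 1.* By (5), the hypothesis of part (ii) implies $\int_A\Upsilon\,\mathrm dx\preceq m\kappa M(\xi^\star)$. Apply Lemma A4 to $\xi^\star$. For part (i), the uniform design gives $\kappa=1$ for every $\psi$. ∎

*Proof of Corollary 1.* We use exponential tilting, as do Bloom *et al.* (2010). Put $\xi'=(1-1/m)\xi+\mathrm dx/m$. Then $\operatorname{eff}(\xi')\ge(1-1/m)\operatorname{eff}(\xi)$ and $d_W(\xi,\xi')\le D/m$.

Choose a 1-Lipschitz $\psi$ with $\int\psi\,\mathrm d(\mu-\xi')=d_W(\mu,\xi')$. For $0\le s\le4/D$, let $\xi^s$ be the probability measure proportional to $e^{s\psi}\xi'$. It dominates $e^{-4}\mathrm dx/m$, so Lemma A4 applies with $\kappa=e^4m$. After enlarging $C$,

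$$\frac{\mathrm d}{\mathrm ds}\,\frac1m\log\det M(e^{s\psi}\xi')=\int\psi\,\mathrm d\beta_{\xi^s}\ge\int\psi\,\mathrm d\mu-\epsilon_m .$$

Hoeffding's lemma gives $\log\int e^{s\psi}\mathrm d\xi'\le s\int\psi\,\mathrm d\xi'+s^2D^2/8$. With $\delta=d_W(\mu,\xi')-\epsilon_m$, it follows that

$$0\ge\log\operatorname{eff}(\xi^s)\ge\log\operatorname{eff}(\xi')+s\delta-s^2D^2/8 .$$

Take $s=4\delta_+/D^2$ and absorb $D/m$ into $\epsilon_m$. ∎

### A2. Proof of Theorem 2

*Step 1: local stability.* Fix $z\in\Omega$ with $\nabla y(z,\cdot)\not\equiv0$. Choose $\tau\in C_c^\infty(0,t_f)$ so that $Y=\int\tau y\,\mathrm dt$ has $\nabla Y(z)\ne0$.

Near $z$ there are smooth coordinates in which $\nabla Y\cdot\nabla$ is differentiation in the first coordinate. Integrate in that coordinate and multiply by a fixed cutoff. This gives a ball $B_0$ about $z$ and, for each polynomial $P$, a function $\varphi\in C_c^\infty(\Omega)$ with

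$$\nabla Y\cdot\nabla\varphi=P\ \text{ on }B_0,\qquad\|\varphi\|_{C^2}\le C\|P\|_{C^2(\bar\Omega)} .$$

Fix $r,\delta>0$ with $B(z,r+4\delta)\subset B_0$. Take $\chi\in C_c^\infty(B(z,r+\delta))$ with $0\le\chi\le1$ and $\chi=1$ on $B=B(z,r)$. Put $u=S(\chi P)$. Test (2) with $\tau\varphi$ and move all derivatives onto the test function. For $\deg P\le n$, inequality (8) gives

$$\int_BP^2\le\int_\Omega\chi P\,\nabla Y\cdot\nabla\varphi\le n^C\|u\|_{L^2(Q)}\|P\|_{L^2(\Omega)}. \tag{A2}$$

*Step 2: a large subspace.* Consider polynomials of degree at most $n-\lceil\sqrt n\rceil$, a space of dimension $(1-o(1))m$. Relative to $L^2(\Omega)$, the form $\int_BP^2$ has eigenvalues in $[0,1]$. By (9), their sum is at least $(\mu_{\rm eq}(B)-o(1))m$. Eigenvalues below $1/n$ contribute at most $m/n$.

Hence $\int_BP^2\ge\|P\|_{L^2}^2/n$ on a subspace of dimension at least $(\mu_{\rm eq}(B)-o(1))m$. On it, (8) and (A2) give

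$$\|P\|_\infty\le n^C\|u\|_{L^2(Q)}. \tag{A3}$$

Pin $u$ at all points $z_j$ at scale $a=m^{-1/(d+3)}$. This costs $O(a^{-d-2})=o(m)$ dimensions. Lemma A3, with $\psi=-|x-z|$ and $s=-r-2\delta$, gives $|u|\le m^{-2}\|u\|_{L^2(Q)}$ outside $B(z,r+4\delta)$ for large $n$.

*Step 3: return to polynomials.* By Jackson's theorem there are non-zero polynomials $\chi_n$ of degree at most $\sqrt n$ for which $\|\chi_n-\chi\|_{L^\infty(\Omega)}$ decays faster than every power of $n$. The map $P\mapsto h=\chi_nP$ is injective, and $\deg h\le n$.

By (P2) and (A3), $\|Sh-u\|_\infty\le m^{-2}\|u\|_{L^2(Q)}$ for large $n$. Write $h=\sum\theta_ih_i$ and apply (5) to the uniform design. Outside $B(z,r+4\delta)$ we find

$$|Sh|^2\le Cm^{-4}\|Sh\|^2_{L^2(Q)}\le Cm^{-3}\theta^{\mathsf T}M(\xi^\star)\theta .$$

Lemma A1 now gives $\bar\xi(B(z,r+4\delta))\ge\mu_{\rm eq}(B(z,r))-o(1)$.

*Step 4: covering.* Let $\beta$ be a weak limit point of $\bar\xi$. Letting $r\downarrow r_0$ and $\delta\downarrow0$, we get $\beta(\bar B(z,r_0))\ge\mu_{\rm eq}(\bar B(z,r_0))$ for all small $r_0$. This holds for $\mu_{\rm eq}$-almost every $z$.

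By the Vitali–Besicovitch theorem, every open set contains disjoint balls of this kind that cover it up to a $\mu_{\rm eq}$-null set. Thus $\beta\ge\mu_{\rm eq}$. Both are probability measures, so they coincide. ∎

### A3. Proof of Theorem 3

Give $V_m=\operatorname{span}(h_1,\dots,h_m)$ the $H^1(\Omega)$ inner product, with norm $\|\cdot\|$. Put $\Lambda=\sqrt{\lambda_m}$. Weyl's law states that $m\sim(2\pi)^{-d}|B(0,1)|\Lambda^d$. For $w\in V_m$ we have

$$\|w\|_{W^{1,\infty}}\le C\sqrt m\,\|w\|,\qquad\|w\|_{C^2(\bar\Omega)}\le Cm^C\|w\|_{L^2}. \tag{A4}$$

On a box, these inequalities follow by applying the Cauchy–Schwarz inequality to the cosine expansion. On a smooth domain, they follow from the elliptic estimate $\|w\|_{H^{s+1}}\le C_s(1+\Lambda)^s\|w\|$ and the Gagliardo–Nirenberg inequality.

Let $N(\xi)$ be the operator on $V_m$ with quadratic form

$$q_\xi(w)=\frac1{t_f}\sum_k\int\!\!\int_{T_k}|S(w-\Delta w)|^2\,\mathrm dt\,\mathrm d\xi_k .$$

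In the orthonormal basis $h_j/\sqrt{1+\lambda_j}$ we find

$$\Psi_m(\xi):=\frac1m\log\det N(\xi)=\frac1m\log\det M(\xi)+\frac1m\sum_{j\le m}\log(1+\lambda_j). \tag{A5}$$

These definitions also apply to measures whose mass is not one.

**Lemma A5.** *Put $Z=\nabla y/\alpha$. For $w\in V_m$,*

$$S(w-\Delta w)=Z\cdot\nabla w+Rw. \tag{A6}$$

*Here $Rw$, defined for all $w\in H^1$, is a solution of (2) whose data are linear combinations of $w$ and its first derivatives, with fixed bounded coefficients.*

*Proof.* Write $G=\nabla y$ and sum over repeated indices. Subscripts on $w$ and $\varphi$ denote derivatives. Since $G\cdot n=0$ and $\partial_nw=0$, integration by parts in $x_k$ gives, for smooth $\varphi$,

$$\int(G_kw_{ik}-G_iw_{kk})\varphi_i=\int(w_k\partial_kG_i-w_i\partial_kG_k)\varphi_i,$$

$$\int\varphi\,v_iZ_kw_{ik}=-\int w_i\,\partial_k(\varphi\,v_iZ_k).$$

Both identities extend to $\varphi\in H^1$ by density.

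Insert $Z\cdot\nabla w$ into the left side of (2), and subtract the result from the equation for $S(w-\Delta w)$. Up to sign, the only terms containing second derivatives of $w$ are the left sides of the two identities. Their right sides, and all the other terms, have the required form by (H2). The initial value of the difference is $-Z(\cdot,0)\cdot\nabla w$. ∎

By (P1), (P2) and the Arzelà–Ascoli theorem, $R$ has the following properties.

**(R1)** $R:H^1\to L^2(Q)$ is compact.

**(R2)** $\|Rw\|_\infty\le C\|w\|_{W^{1,\infty}}$. If $w_n$ is bounded in $W^{1,\infty}$ and tends weakly to zero in $H^1$, then $Rw_n\to0$ uniformly on $\bar\Omega\times[\tau,t_f]$ for each $\tau>0$.

By (A4) and (R2), evaluation of (A6) at a point is a functional on $V_m$ of norm at most $C\sqrt m$. Hence, for measures of bounded mass,

$$\operatorname{trace}N(\xi)\le Cm. \tag{A7}$$

The next lemma shows that small eigenvalues are negligible, despite the degeneracy at the boundary.

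**Lemma A6.** *If the functions $\rho_k$ are bounded above and away from zero, then*

$$\lim_{\eta\downarrow0}\limsup_{m\to\infty}\frac1m\big[\log\det(N(\rho)+\eta I)-\log\det N(\rho)\big]=0 .$$

*Proof.* Since $N(\rho)\succeq cN(\mathbf 1)$, it suffices to treat $N=N(\mathbf 1)$. Let $m$ be large.

We first bound the least eigenvalue. Let $h\in V_m$ have $\|h\|_\infty=1$. By (A4), there is a point $x$ at distance at least $m^{-C}$ from $\partial\Omega$ with $|h(x)|\ge1/2$. By (H3), the function

$$\nabla\cdot(h\nabla y)=\nabla h\cdot\nabla y+h\Delta y$$

has modulus at least $m^{-C}$ at some $(x,t)$. Its Hölder norm is at most $m^C$. It therefore keeps its sign and half that size on a ball of radius $m^{-C}$ inside $Q$, with a larger $C$.

Testing (2) with a bump function on this ball gives $\|Sh\|_{L^2(Q)}\ge m^{-C}$. If $h=w-\Delta w$, then $\|w\|\le\|h\|_{L^2}\le1$. Thus $N\succeq m^{-C}I$.

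Next we bound the number $n(s)$ of eigenvalues below $s$. Put $a=m^{-1/(d+3)}$. For $b>0$, let $O_b$ be the boundary layer of width $b$. The form $\int_{O_b}|\nabla w|^2+\int_\Omega w^2$ has trace at most $Cm(b+a)$ on $V_m$, by (A4) and Weyl's law. Hence $\int_{\Omega\setminus O_b}|\nabla w|^2\ge\|w\|^2/2$ on a subspace of codimension at most $Cm(b+a)$.

Pin $Rw$ at all $z_j$ at scale $a$, at the cost of $Ca^{-d-2}=Cma$ further dimensions. Lemma A2 and (P1) give $\|Rw\|_{L^2(Q)}\le Ca\|w\|$. On the resulting subspace, (A6) and (H3) yield

$$q_{\mathbf 1}(w)^{1/2}\ge(cb^{\nu/2}-Ca)\|w\| .$$

Take $b=C'(s+a^2)^{1/\nu}$ with $C'$ large. Since also $n(s)\le m$, we obtain $n(s)\le Cm(s^\gamma+m^{-\gamma})$ for all $s>0$ and some $\gamma\in(0,1)$. Consequently,

$$\frac1m\log\frac{\det(N+\eta I)}{\det N}=\int_{m^{-C}}^\infty\frac{n(s)}m\,\frac{\eta\,\mathrm ds}{s(s+\eta)}\le C\eta^\gamma+Cm^{-\gamma}\log(1+\eta m^C),$$

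which proves the claim. ∎

**Lemma A7.** *(a) Suppose that designs $\xi^{(m)}$ converge weakly to $\xi$ along a subsequence, and let $\rho_k$ be the density of the absolutely continuous part of $\xi_k$. Then $\limsup\Psi_m(\xi^{(m)})\le J(\rho)$ along that subsequence.*

*(b) If the functions $\rho_k$ are bounded above and away from zero, then $\Psi_m(\rho)\to J(\rho)$.*

*Proof.* *Step 1: coherent states.* Complexify $V_m$. Take a real $\chi\in C_c^\infty(B(0,1))$ with $\int\chi^2=1$. For a small fixed $r>0$, put $\chi_r=r^{-d/2}\chi(\cdot/r)$ and $\Omega_r=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)>r\}$. Define

$$w_{z,\zeta}(x)=|\zeta|^{-1}\chi_r(x-z)e^{\mathrm i\zeta\cdot x},\qquad z\in\Omega_r,\quad r\Lambda\le|\zeta|\le(1-r)\Lambda .$$

Write $\omega=\zeta/|\zeta|$, and let $\mathbb E$ denote the average over this range of $(z,\zeta)$. All terms $o(1)$ below refer to $m\to\infty$ with $r$ fixed, uniformly in $(z,\zeta)$.

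For each integer $s\ge1$ we have $\|(-\Delta-|\zeta|^2)^sw_{z,\zeta}\|_{L^2}\le C_{s,r}\Lambda^s$. For $j>m$ we have $\lambda_j-|\zeta|^2\ge r\lambda_j$. So the coefficient of $h_j$ in $w_{z,\zeta}$ is $O(\lambda_j^{-s/2})$. By (A4) and Weyl's law, $w_{z,\zeta}$ differs from its projection onto $V_m$ by $o(1)$ in $C^2(\bar\Omega)$.

Let $\pi=\pi_{z,\zeta}$ be this projection, normalized so that $\|\pi\|=1$. The normalizing factor tends to one, and uniformly on $\bar\Omega$,

$$\pi=o(1),\qquad\nabla\pi=\mathrm i\omega\,\chi_r(x-z)e^{\mathrm i\zeta\cdot x}+o(1). \tag{A8}$$

In particular, along any sequence with $m\to\infty$, these functions are bounded in $W^{1,\infty}$ and tend weakly to zero in $H^1$.

Plancherel's theorem in $\zeta$, followed by integration in $z$, gives

$$(2\pi)^{-d}\iint|\langle w,w_{z,\zeta}\rangle|^2\,\mathrm d\zeta\,\mathrm dz\le(1+C_r/\Lambda)^2\|w\|^2 .$$

(The factor $2\pi$ here is the usual constant.) By Weyl's law there are therefore numbers $\gamma=\gamma_{m,r}$, tending to $\gamma_r=|\Omega_r|((1-r)^d-r^d)$, such that

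$$\mathcal F:=\gamma m\,\mathbb E[\pi\pi^*]\preceq I .$$

Note that $\operatorname{trace}\mathcal F=\gamma m$, and that $\gamma_r\to1$ as $r\to0$.

Fix $0<\eta<1$ and put $H=N+\eta I$, where $N$ is the operator in (a) or (b). Splitting $I=\mathcal F+(I-\mathcal F)$ gives

$$\frac1m\log\det H=\gamma\,\mathbb E\langle(\log H)\pi,\pi\rangle+\frac1m\operatorname{trace}[(I-\mathcal F)\log H]. \tag{A9}$$

By Jensen's inequality and (A7), the last term lies between $(1-\gamma)\log\eta$ and $(1-\gamma)\log(C/(1-\gamma))$. It vanishes when $m\to\infty$ and then $r\to0$.

*Step 2: the upper bound.* Jensen's inequality gives $\langle(\log H)\pi,\pi\rangle\le\log(\eta+q_{\xi^{(m)}}(\pi))$. By (A6), (A8) and (R2),

$$q_{\xi^{(m)}}(\pi)=\sum_k\int\chi_r(x-z)^2\,\omega^{\mathsf T}E_k(x)\omega\;\xi_k^{(m)}(\mathrm dx)+o(1).$$

The sum converges boundedly to the same expression with $\xi$ in place of $\xi^{(m)}$. Call that expression $\sigma_r(z,\omega)$.

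By differentiation of measures, $\sigma_r(z,\omega)\to\omega^{\mathsf T}E_\rho(z)\omega$ almost everywhere as $r\to0$. The integrals of $\sigma_r$ are bounded, so the functions $\log(\eta+\sigma_r)$ are uniformly integrable. Thus (A9) gives

$$\limsup\Psi_m(\xi^{(m)})\le J_\eta(\rho):=\iint\log(\eta+\omega^{\mathsf T}E_\rho(z)\omega)\,\mathrm d\omega\,\mathrm dz .$$

Since $J_\eta(\rho)\downarrow J(\rho)$ as $\eta\downarrow0$, part (a) follows.

*Step 3: bounded densities.* We show that $\pi$ is an approximate eigenvector of $N=N(\rho)$. By (R1), $R\pi\to0$ in $L^2(Q)$, and $R$ maps the unit ball of $H^1$ to a relatively compact set. Also $Z\cdot\nabla\pi\to0$ weakly. Hence, uniformly over unit vectors $w\in V_m$,

$$\langle N\pi,w\rangle=\int\mathrm i\chi_r(x-z)e^{\mathrm i\zeta\cdot x}\,(E_\rho(x)\omega)\cdot\nabla\bar w\,\mathrm dx+o(1).$$

Replacing $E_\rho(x)$ by $E_\rho(z)$ changes this by at most

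$$\varepsilon_r(z)=\Big(\int\chi_r(x-z)^2|E_\rho(x)-E_\rho(z)|^2\,\mathrm dx\Big)^{1/2}.$$

Write $E_\rho(z)\omega=\sigma\omega+b$, where $\sigma=\omega^{\mathsf T}E_\rho(z)\omega$ and $b\perp\zeta$. The first term contributes $\sigma\langle\pi,w\rangle+o(1)$. After integration by parts, the second contributes

$$-\mathrm i\int e^{\mathrm i\zeta\cdot x}\,\big(b\cdot\nabla\chi_r(x-z)\big)\,\bar w\,\mathrm dx .$$

This is $o(1)$, because the unit ball of $H^1$ is relatively compact in $L^2$. Thus $\|(N-\sigma I)\pi\|\le\varepsilon_r(z)+o(1)$, and the spectral theorem gives

$$|\langle(\log H)\pi,\pi\rangle-\log(\eta+\sigma)|\le(\varepsilon_r(z)+o(1))/\eta .$$

Continuity of translations in $L^2$ gives $\mathbb E\varepsilon_r\to0$ as $r\to0$. By (A9), $m^{-1}\log\det H\to J_\eta(\rho)$. Lemma A6 completes the proof of (b). ∎

*Proof of Theorem 3.* *The optimal value.* Let $\rho$ be a tuple of probability densities. The functions $(1-\eta)\min(\rho_k,n)+\eta$ have mass at most one, so their value of $\Psi_m$ is at most $\Psi_m(\xi^\star)$. Apply Lemma A7(b), and let $n\to\infty$ and then $\eta\downarrow0$. This gives $\liminf\Psi_m(\xi^\star)\ge J(\rho)$.

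Weak compactness and Lemma A7(a) give $\limsup\Psi_m(\xi^\star)\le J^\star$. Hence

$$\Psi_m(\xi^\star)\to J^\star. \tag{A10}$$

By Weyl's law, $m^{-1}\sum_{j\le m}\log(1+\lambda_j)=\log\lambda_m-2/d+o(1)$, so (A5) proves (i). Lemma A7(b) proves the first assertion of (iv). By Lemma A7(a), the absolutely continuous part of every limit point in (iii) has $J=J^\star$.

*Duality.* Let $p'\in\mathbb P_K$ have positive components, and let $\int\rho_k\le1$ for all $k$. Put $\varrho=\sum_kp_k'\rho_k$. Since $\Phi(tE)=\log t+\Phi(E)$,

$$J(\rho)\le\int\log\varrho\,\mathrm dx+\mathcal D(p')\le\mathcal D(p'). \tag{A11}$$

Equality holds throughout exactly when $\varrho=1$ and $(p'_k\rho_k)_k$ attains the maximum in (10), almost everywhere. In that case every $\rho_k$ has mass one.

Now let $p\in\mathbb P_K$ be a limit point of $(\varsigma_k/m)_k$. For functions $\rho_k$ bounded above and away from zero, of any mass, concavity of $\log\det$ and (4) give

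$$\Psi_m(\rho)\le\Psi_m(\xi^\star)+\sum_k\frac{\varsigma_k}m\int\rho_k-1 .$$

In the limit,

$$J(\rho)\le J^\star+\sum_kp_k\int\rho_k-1. \tag{A12}$$

If $p_k=0$, let $\rho_k$ be a constant tending to infinity and keep the other components equal to one. Since $E_k\not\equiv0$, the left side tends to infinity while the right side stays fixed. Thus every $p_k$ is positive.

Choose a measurable maximizer $s(x)$ in (10), and apply (A12) to $\rho_k=s_k/p_k+\eta$. This gives $\mathcal D(p)\le J^\star+\eta$. Together with (A11), it shows that $\mathcal D(p)=J^\star=\min\mathcal D$.

The equality case of (A11) now characterizes the maximizers of $J$. It also shows that the limit points in (iii) have no singular part, which proves (iii). Maximizers satisfy $\rho_k\le1/p_k$, and $J((1-\eta)\rho+\eta\mathbf 1)\ge J^\star+\log(1-\eta)$. This completes (iv).

*Uniqueness of the prices.* Fix a maximizer $\rho$, and let $p'$ be any minimizer of $\mathcal D$. By the equality case of (A11), for almost every $x$ the vector $\rho(x)$ maximizes

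$$\Phi\Big(\sum_kr_kE_k(x)\Big)-\sum_kp_k'r_k$$

over $r\ge0$. Differentiating in $r_k$ where $\rho_k(x)>0$ gives

$$p_k'=\int\frac{\omega^{\mathsf T}E_k(x)\omega}{\omega^{\mathsf T}E_\rho(x)\omega}\,\mathrm d\omega .$$

Such points form a set of positive measure, so $\rho$ determines $p'$. All limit points of $(\varsigma_k/m)_k$ therefore coincide, and (ii) follows. ∎

### A4. Proof of Theorem 4

Requiring $\nabla w=0$ at every site of $\xi^{(m)}$ imposes at most $(1-\varepsilon)m$ linear conditions. They hold on a subspace $U\subset V_m$ of dimension $n=\lceil\varepsilon m\rceil$. For $w\in U$, equation (A6) gives $S(w-\Delta w)=Rw$ at those sites.

For unit vectors $w\in V_m$, the functions $w/\sqrt m$ are bounded in $W^{1,\infty}$ by (A4) and tend to zero in $H^1$. By (R2), the quantity

$$\frac1m\sup_{w\in V_m,\ \|w\|=1}|Rw(x,t)|^2$$

is bounded and tends to zero uniformly on $\bar\Omega\times[\tau,t_f]$ for each $\tau>0$. Hence the compression of $N(\xi^{(m)})$ to $U$ has trace $o(m)$.

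Take an orthonormal basis of $V_m$ extending one of $U$. Hadamard's inequality, the arithmetic–geometric mean inequality and (A7) give

$$\Psi_m(\xi^{(m)})\le\frac nm\log\frac{o(m)}n+\frac{m-n}m\log\frac{Cm}{m-n}\longrightarrow-\infty .$$

By (A10), $\Psi_m(\xi^\star)$ has a finite limit. Therefore $\operatorname{eff}(\xi^{(m)})\to0$. ∎
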